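\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bX}{\overline{X}}
\newcommand{\bG}{\overline{G}}
\newcommand{\bg}{\overline{\nabla f}}

\begin{document}

\title{A Short Energy Proof of Consensus and Optimality in Decentralized Nonconvex Optimization with Multiple Local Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Local updates save communication in decentralized optimization, but they make the dynamics time-varying. For the algorithm MILE, Liu, Wang, and Wang obtained $O(1/T)$ optimality and consensus bounds in the nonconvex setting by lifting a periodic system, diagonalizing it over the complex numbers, and estimating its closed-form solution. We replace these steps with one explicit quadratic form. Apart from the gradient input, a local update preserves this form and a communication round multiplies it by an eigenvalue of the mixing matrix. A telescoping sum then gives both bounds, for exact and stochastic gradients at once, under the original assumptions and for a larger range of stepsizes. We recover the original optimality bounds with their stated constants. The original consensus bounds omit a factor in an initialization term and are false as printed. We give a counterexample and prove them with that factor restored.
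\end{abstract}

\section{Introduction}

In decentralized optimization, agents minimize the average of their private objective functions by exchanging messages with their neighbors. EXTRA~\cite{extra}, exact diffusion~\cite{ed}, NIDS~\cite{nids}, and $D^2$~\cite{d2} remove the bias caused by heterogeneous data, but they communicate at every iteration. Several methods for nonconvex problems therefore perform multiple local updates between communication rounds~\cite{lugt,led,mile,lpdvr}.

One of them is MILE, introduced by Liu, Wang, and Wang~\cite{mile}. It runs a second-order recursion and mixes once every $\tau$ iterations. The main result of~\cite{mile} is that the mean squared gradient at the average state and the mean squared disagreement both decay as $O(1/T)$, up to a noise term. To our knowledge, the proof given there is the only one available. Its length has two sources.

\begin{itemize}
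\item \textbf{Solving the Recursion:} Disagreement can grow during local updates. To exhibit its decay, the proof lifts the recursion over a period and computes all powers of the lifted matrix from its complex eigenvectors.

\item \textbf{Estimating the Solution:} The resulting trigonometric convolutions are bounded at communication times and then between them. The stochastic case takes a second pass through the estimates.
\end{itemize}

We show that the recursion need not be solved. Our \textbf{contributions} are the following.

\begin{itemize}
\item \textbf{Short Proof:} We give an energy that depends on the position within the period and obeys two exact one-step identities (Lemma~\ref{lem:energy}). It controls the disagreement at every iteration. The proof uses no earlier convergence result.

\item \textbf{Larger Stepsize:} The energy also controls the increments of the iterates, and hence the gradient differences that drive the recursion. This enlarges the admissible stepsize by a factor of at least $\sqrt{\tau/(1-\rho)}$, where $1-\rho$ is the spectral gap of the mixing step (Theorem~\ref{thm:main}).

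\item \textbf{Original Constants:} Corollary~\ref{cor:source} implies Theorems~1 and~3 of~\cite{mile} as stated. It implies Theorems~2 and~4 of~\cite{mile} after a correction to one term, without which they fail.
\end{itemize}

\section{Preliminaries}

\subsection{Notations}
The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The all-ones vector is $\mathbf 1_N$ and the identity matrix is $\mathbf I_N$. Young's inequality means
\[
\|a+b\|^2\le(1+\eta)\|a\|^2+(1+\eta^{-1})\|b\|^2,\qquad \eta>0.
\]

\subsection{Problem Settings}
A connected undirected network of $N\ge2$ agents seeks to minimize $f=\frac1N\sum_{i=1}^N f_i$ over $\mathbb R^n$. The assumptions are those of~\cite{mile}.

\begin{assumption}\label{as:smooth}
Each gradient $\nabla f_i$ is $L$-Lipschitz, with $L>0$.
\end{assumption}

\begin{assumption}\label{as:min}
The function $f$ has a minimizer $x^*$.
\end{assumption}

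\begin{assumption}\label{as:mix}
The mixing matrix $W$ of the network is symmetric, satisfies $W\mathbf 1_N=\mathbf 1_N$, and has eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_N>-1$.
\end{assumption}

At time $t$, agent $i$ holds $x_i(t)$ and draws a gradient estimate $g_i(t)=\nabla f_i(x_i(t))+\varepsilon_i(t)$.

\begin{assumption}\label{as:noise}
Conditionally on all estimates drawn before time $t$, the error $\varepsilon_i(t)$ has mean zero and second moment at most $\sigma^2$.
\end{assumption}

Exact gradients are the case $\sigma=0$, so one analysis covers both settings.

\section{Algorithm Description}

Fix a period $\tau\ge1$, a stepsize $\alpha>0$, and a weight parameter $\xi\in(0,\frac{2}{\tau+3})$. Put $\widetilde W=(1-\xi)\mathbf I_N+\xi W$. Let $W(t)=\widetilde W$ if $\tau$ divides $t$, and $W(t)=\mathbf I_N$ otherwise. Let $X(t)$ and $G(t)$ be the $n\times N$ matrices with columns $x_i(t)$ and $g_i(t)$.

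MILE~\cite{mile} starts from an arbitrary $X(-1)$, sets $X(0)=X(-1)-\alpha G(-1)$, and computes for $t\ge0$
\begin{equation}\label{eq:mile}
\begin{aligned}
X(t+1)&=\bigl(2X(t)-X(t-1)+U(t)\bigr)W(t),\\
U(t)&=-\alpha\bigl(G(t)-G(t-1)\bigr).
\end{aligned}
\end{equation}
By induction, all iterates have finite second moments.

The eigenvalues of $\widetilde W$ are $\rho_i=1-\xi+\xi\lambda_i$. They exceed $1-2\xi>\frac{\tau-1}{\tau+3}$, so for $i\ge2$,
\begin{equation}\label{eq:range}
0<\rho_i<1,\qquad \frac{1-\rho_i}{\rho_i}\,(\tau-1)\le4.
\end{equation}
This is our only use of the restriction on $\xi$. We write
\[
\rho=\rho_2,\qquad M=\frac{\tau}{1-\rho}>1.
\]

\section{Convergence Analysis}

Let $\bX(t)$, $\bG(t)$, and $\bg(t)$ be the averages over $i$ of $x_i(t)$, $g_i(t)$, and $\nabla f_i(x_i(t))$. For $T\ge1$, the optimality and consensus errors are
\begin{align*}
\mathcal S_T&=\frac1T\sum_{t=1}^T\E\|\nabla f(\bX(t))\|^2,\\
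\mathcal C_T&=\frac1{NT}\sum_{t=1}^T\sum_{i=1}^N\E\|x_i(t)-\bX(t)\|^2.
\end{align*}
We also use $\mathcal H_T=\frac1T\sum_{t=1}^T\E\|\bg(t)\|^2$ and
\begin{align*}
\Delta&=\E f(\bX(1))-f(x^*),\\
R&=\E\|X(0)\|_F^2+\E\|X(1)\|_F^2.
\end{align*}
Section~\ref{sec:matrix} gives the usual reduction to an average and disagreement modes, as in~\cite{d2,mile}. Section~\ref{sec:consensus} contains the new argument, and Section~\ref{sec:opt} combines the two.

\subsection{Average and Disagreement Dynamics}\label{sec:matrix}

Averaging the columns of \eqref{eq:mile} shows that $\bX(t+1)-\bX(t)+\alpha\bG(t)$ does not depend on $t$. It vanishes at $t=-1$. Together with Assumption~\ref{as:noise}, this gives
\begin{equation}\label{eq:avg}
\begin{aligned}
\bX(t+1)&=\bX(t)-\alpha\bG(t),\\
\E\|\bG(t)\|^2&\le\E\|\bg(t)\|^2+\sigma^2.
\end{aligned}
\end{equation}
Since $f$ is $L$-smooth and the estimates are unbiased,
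\begin{align*}
\E f(\bX(t+1))\le{}&\E f(\bX(t))-\alpha\E\langle\nabla f(\bX(t)),\bg(t)\rangle\\
&+\tfrac{L\alpha^2}{2}\bigl(\E\|\bg(t)\|^2+\sigma^2\bigr).
\end{align*}
Apply $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$ and
\[
\|\nabla f(\bX(t))-\bg(t)\|^2\le\frac{L^2}{N}\sum_{i=1}^N\|x_i(t)-\bX(t)\|^2,
\]
and sum over $1\le t\le T$. The result is
\begin{equation}\label{eq:descent}
\mathcal S_T+(1-\alpha L)\mathcal H_T\le\frac{2\Delta}{\alpha T}+\alpha L\sigma^2+L^2\mathcal C_T.
\end{equation}

Choose orthonormal eigenvectors $q_i$ of $W$ for the eigenvalues $\lambda_i$, with $q_1=\mathbf 1_N/\sqrt N$. Set
\[
y_i(t)=X(t)q_i,\qquad v_i(t)=y_i(t)-y_i(t-1),
\]
and $u_i(t)=U(t)q_i$. Then $y_1(t)=\sqrt N\,\bX(t)$, and
\begin{gather}
\sum_{i=1}^N\|x_i(t)-\bX(t)\|^2=\sum_{i=2}^N\|y_i(t)\|^2,\label{eq:parseval}\\
y_i(t+1)=\rho_i(t)\bigl(y_i(t)+v_i(t)+u_i(t)\bigr),\label{eq:mode}
\end{gather}
where $\rho_i(t)=\rho_i$ if $\tau$ divides $t$, and $\rho_i(t)=1$ otherwise.

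\subsection{Consensus Analysis}\label{sec:consensus}

Without the input $u_i$, the $\tau$ iterates of \eqref{eq:mode} in one period are equally spaced points on a line. If the $p$th point is $y$ and the spacing is $v$, then the first point is $y-(p-1)v$ and the last is $y+(\tau-p)v$. We build the energy from the spacing and these two points, since a local update changes none of them.

\begin{lemma}\label{lem:energy}
Let $0<r<1$ and $c=(1-r)/r$, and suppose that $c(\tau-1)\le4$. For $y,v\in\mathbb R^n$ and $1\le p\le\tau$, define
\[
Q_p(y,v)=\tau\|v\|^2+c\,\bigl\langle y-(p-1)v,\;y+(\tau-p)v\bigr\rangle.
\]
Then:
\begin{itemize}
\item[(a)] $Q_{p+1}(y+v,v)=Q_p(y,v)$ for $p<\tau$;
\item[(b)] $Q_1(y',y'-y)=rQ_\tau(y,v)$ for $y'=r(y+v)$;
\item[(c)] $\|v\|^2\le Q_p(y,v)$ and $c\|y\|^2\le\tau Q_p(y,v)$, so that $\sqrt{Q_p}$ is a norm;
\item[(d)] $Q_p(0,v)\le\tau\|v\|^2$ and $rQ_p(y,v)\le\|y\|^2+\tau\|v\|^2$.
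\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows by substitution.

For (b), put $v'=y'-y$. Then $v'+cy'=v$ and $v'=r(v-cy)$. Hence
\begin{align*}
Q_1(y',v')&=\tau\langle v',v'+cy'\rangle+c\langle y',y'-v'\rangle\\
&=\tau\langle v',v\rangle+c\langle y',y\rangle\\
&=r\bigl(\tau\langle v-cy,v\rangle+c\langle y+v,y\rangle\bigr)=rQ_\tau(y,v).
\end{align*}

For (c), put $d=\frac{\tau-1}{2}$, $s=\frac{\tau+1}{2}-p$, and $m=y+sv$. The two vectors in the definition of $Q_p$ are $m\mp dv$, and $cs^2\le cd^2\le\tau-1$. Thus
\[
Q_p(y,v)=(\tau-cd^2)\|v\|^2+c\|m\|^2\ge\|v\|^2+c\|m\|^2.
\]
Since $y=m-sv$, the Cauchy--Schwarz inequality gives
\[
c\|y\|^2\le(1+cs^2)\bigl(c\|m\|^2+\|v\|^2\bigr)\le\tau Q_p(y,v).
\]

For (d), the definition gives $Q_p(0,v)\le\tau\|v\|^2$ and $Q_p(y,0)=c\|y\|^2$. By the triangle and Cauchy--Schwarz inequalities,
\begin{align*}
Q_p(y,v)&\le\bigl(\sqrt c\,\|y\|+\sqrt\tau\,\|v\|\bigr)^2\\
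&\le(1+c)\bigl(\|y\|^2+\tau\|v\|^2\bigr),
\end{align*}
and $1+c=1/r$.
\end{proof}

We now sum this energy along the iterates. Define
\begin{equation}\label{eq:betaZ}
\beta=12\tau M^3\alpha^2L^2,\quad
Z=\frac{12\tau M^2R}{\rho_NNT}+49\tau M^3\alpha^2\sigma^2.
\end{equation}

\begin{lemma}\label{lem:consensus}
If $12\tau M^2\alpha^2L^2\le1$, then $\mathcal C_T\le Z+\beta\alpha^2\mathcal H_T$.
\end{lemma}

\begin{proof}
For $t\ge1$, let $p(t)\in\{1,\dots,\tau\}$ be congruent to $t$ modulo $\tau$. By \eqref{eq:range}, Lemma~\ref{lem:energy} applies with $r=\rho_i$ for each $i\ge2$. Call the resulting forms $Q^i_p$ and put
\[
E(t)=\sum_{i=2}^N Q^i_{p(t)}\bigl(y_i(t),v_i(t)\bigr),\quad
\mathcal E=\frac1{NT}\sum_{t=1}^T\E E(t).
\]
Every mode has $c\ge1-\rho$, so (c) and \eqref{eq:parseval} give $\mathcal C_T\le M\mathcal E$.

A step of \eqref{eq:mode} first replaces $v_i$ by $v_i+u_i$ and then applies the map in (a) or (b). By the triangle inequality and (d),
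\begin{equation}\label{eq:onestep}
E(t+1)\le\rho_2(t)\Bigl(\sqrt{E(t)}+\sqrt\tau\,\|U(t)\|_F\Bigr)^2.
\end{equation}
To spread the contraction over the period, use the weight $w(t)=1-(p(t)-1)/M\in(0,1]$. Since $\rho=1-\tau/M$,
\[
\rho_2(t)\,w(t+1)=w(t)-\tfrac1M\le1-\tfrac1M
\]
for every $t\ge1$. Multiply \eqref{eq:onestep} by $w(t+1)$ and apply Young's inequality with $\eta=\frac1{2M}$. As $(1-\frac1M)(1+2M)\le2M$, we get
\begin{align*}
w(t+1)E(t+1)\le{}& w(t)E(t)-\tfrac{1}{2M}E(t)\\
&+2\tau M\|U(t)\|_F^2.
\end{align*}
This telescopes to
\begin{equation}\label{eq:sum}
\sum_{t=1}^TE(t)\le2ME(1)+4\tau M^2\sum_{t=1}^T\|U(t)\|_F^2.
\end{equation}

It remains to bound the input. By (c),
\[
\|X(t)-X(t-1)\|_F^2=\sum_{i=1}^N\|v_i(t)\|^2\le E(t)+\|v_1(t)\|^2.
\]
Assumption~\ref{as:noise} gives $\E\|\varepsilon_i(t)-\varepsilon_i(t-1)\|^2\le2\sigma^2$. Hence Assumption~\ref{as:smooth} and Young's inequality with $\eta=\frac12$ yield
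\[
\E\|U(t)\|_F^2\le\tfrac32\alpha^2L^2\,\E\bigl[E(t)+\|v_1(t)\|^2\bigr]+6N\alpha^2\sigma^2.
\]
By \eqref{eq:avg}, $\sum_{t=2}^T\E\|v_1(t)\|^2\le NT\alpha^2(\mathcal H_T+\sigma^2)$. By (d), the terms at $t=1$ satisfy
\begin{align*}
&\E\bigl[E(1)+\|v_1(1)\|^2\bigr]\\
&\quad\le\frac{\E\|X(1)\|_F^2+\tau\E\|X(1)-X(0)\|_F^2}{\rho_N}\le\frac{3\tau R}{\rho_N}.
\end{align*}
Insert these bounds into \eqref{eq:sum}, and write $\theta=6\tau M^2\alpha^2L^2\le\frac12$:
\[
\mathcal E\le\frac{6\tau MR}{\rho_NNT}+\theta\bigl(\mathcal E+\alpha^2\mathcal H_T+\alpha^2\sigma^2\bigr)+24\tau M^2\alpha^2\sigma^2.
\]
Move $\theta\mathcal E\le\mathcal E/2$ to the left and multiply by $2M$. Since $2M\theta=\beta$, this gives $M\mathcal E\le Z+\beta\alpha^2\mathcal H_T$.
\end{proof}

\subsection{Optimality Analysis}\label{sec:opt}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:smooth}--\ref{as:noise} hold, let $\xi\in(0,\frac2{\tau+3})$, and let
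\begin{equation}\label{eq:step}
0<\alpha\le\frac{1-\rho}{\sqrt{12\tau^3}\,L}.
\end{equation}
Then, for every $T\ge1$ and with $\beta$ and $Z$ as in \eqref{eq:betaZ},
\begin{align}
\mathcal S_T&\le\frac{2\Delta}{\alpha T}+\alpha L\sigma^2+L^2Z,\label{eq:mainS}\\
\mathcal C_T&\le\beta\Bigl(\frac{4\alpha\Delta}{T}+\alpha^2\sigma^2\Bigr)+2Z.\label{eq:mainC}
\end{align}
\end{theorem}

\begin{proof}
Condition \eqref{eq:step} is the hypothesis of Lemma~\ref{lem:consensus}. It implies $\alpha L\le\frac13$ and $\beta\alpha^2L^2\le M\alpha^2L^2\le\frac1{12}$. Inserting the lemma into \eqref{eq:descent} therefore gives
\[
\mathcal S_T+\tfrac12\mathcal H_T\le\frac{2\Delta}{\alpha T}+\alpha L\sigma^2+L^2Z.
\]
This proves \eqref{eq:mainS}. Inserting the resulting bound on $\mathcal H_T$ into Lemma~\ref{lem:consensus} proves \eqref{eq:mainC}.
\end{proof}

\begin{remark}
With exact gradients, $T\mathcal S_T$ and $T\mathcal C_T$ are bounded. Both errors are thus $O(1/T)$, and every agent satisfies $x_i(t)-\bX(t)\to0$ and $\nabla f(x_i(t))\to0$.
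\end{remark}

\section{Comparisons with Existing Works}

\subsection{The Original Bounds}

The theorems of~\cite{mile} are stated for $T=\tau(K+1)$, $K\ge1$, in terms of
\[
B_2=3\tau^4+\frac{\tau^2(\tau+1)(2\tau+1)(\rho\tau+\tau-1)^2}{2(1-\sqrt\rho)^2}A_4^2.
\]
We need only the following property of $A_4$, which is part of its definition:
\begin{equation}\label{eq:A4}
A_4^2\ge\max_{2\le i\le N}\frac{4\tau^2}{4\rho_i-[\rho_i(\tau+1)+1-\tau]^2}.
\end{equation}
Put $J=R/(\rho^2\tau^4K)$ and $h=\alpha^2\E\|\bg(0)\|^2$. For $\sigma=0$ and $5B_2\alpha^2L^2\le1$, Theorems~1 and~2 of~\cite{mile} read
\begin{align}
\mathcal S_T&\le\frac{2\Delta}{\alpha\tau K}+\frac{h+4R}{\alpha^2\tau^3K}+\frac{2J}{\alpha^2},\label{eq:o1}\\
\mathcal C_T&\le\frac{4\alpha\Delta}{\tau K}+\frac{3h+12R}{\tau^3K}+6J.\label{eq:o2}
\end{align}
For general $\sigma$ and $13B_2\alpha^2L^2\le1$, Theorems~3 and~4 read
\begin{align}
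\mathcal S_T\le{}&\frac{2\Delta}{\alpha\tau K}+\frac{6h+12R}{\alpha^2\tau^3K}+\frac{2J}{\alpha^2}\nonumber\\
&+(\alpha L+156B_2\alpha^2L^2)\sigma^2,\label{eq:o3}\\
\mathcal C_T\le{}&\frac{24\alpha\Delta}{\tau K}+\frac{78h+156R}{\tau^3K}+26J\nonumber\\
&+(6+2028B_2)\alpha^2\sigma^2.\label{eq:o4}
\end{align}

As printed, \eqref{eq:o2} and \eqref{eq:o4} would remove an initial disagreement at a rate independent of the spectral gap. Appendix~\ref{app:counter} shows that they are false. A factor $(\alpha L)^{-2}$ appears in the estimates of $B_1/B_3$ and $B_1/B_4$ in the appendices of~\cite{mile} and is lost in the final substitution. Restoring it replaces $J$ by $J/(\alpha L)^2$ in these two bounds and leaves the $O(1/T)$ rate unchanged.

\begin{corollary}\label{cor:source}
Let Assumptions~\ref{as:smooth}--\ref{as:noise} hold, let $\xi\in(0,\frac2{\tau+3})$, and let $0<\alpha\le1/(\sqrt{5B_2}L)$. Then $\beta\le1$, and for $T=\tau(K+1)$,
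\begin{align*}
\mathcal S_T&\le\frac{2\Delta}{\alpha\tau K}+\frac{J}{\alpha^2}+(\alpha L+21B_2\alpha^2L^2)\sigma^2,\\
\mathcal C_T&\le\frac{4\alpha\Delta}{\tau K}+\frac{2J}{\alpha^2L^2}+(1+42B_2)\alpha^2\sigma^2.
\end{align*}
\end{corollary}

\begin{proof}
The constants are compared in Appendix~\ref{app:constants}.
\end{proof}

Term by term, the corollary implies \eqref{eq:o1}, \eqref{eq:o3}, and the corrected forms of \eqref{eq:o2} and \eqref{eq:o4}. Moreover, the original stepsize condition forces $\beta\le1$, whereas \eqref{eq:step} says $\beta\le M$. Our stepsize range is therefore larger by a factor of at least $\sqrt M$.

\subsection{Proof Techniques}

Table~\ref{tab:compare} lists the steps of~\cite{mile} and their replacements.

\begin{table}[ht]
\caption{Comparison of the Two Proofs}
\label{tab:compare}
\centering
\begin{tabular}{p{1.7cm}p{3.1cm}p{2.5cm}}
\toprule
Step & Proof in~\cite{mile} & This paper\\
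\midrule
Decay of disagreement & Lifting, complex eigenvectors, closed form & Lemma~\ref{lem:energy}(a), (b)\\
Iterates within a period & Separate formula with double sums & Same energy\\
Sum over time & Convolution lemma of~\cite{d2} & Telescoping\\
Gradient noise & Second derivation & Same derivation\\
\bottomrule
\end{tabular}
\end{table}

Periodic quadratic Lyapunov functions are classical~\cite{periodic}, and $Q_p$ is a damped discrete analogue of the Courant--Snyder invariant of a periodically focused particle~\cite{cs}. In decentralized optimization, the closest idea is due to Alghunaim~\cite{onestep}. For gradient tracking with convex objectives, he converts contraction over a window into a one-step decrease by means of a time-varying norm defined by an infinite series. Our weight $w(t)$ is a scalar instance of that construction. The contraction over a window is a hypothesis in~\cite{onestep}. For the second-order recursion \eqref{eq:mode} it has to be proved, and the explicit form $Q_p$ does this.

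Other nonconvex analyses with local updates concern different algorithms. The analysis of gradient tracking in~\cite{lugt} unrolls each period and, like ours, bounds gradient differences through the increments of the iterates. LED~\cite{led} and its variance-reduced relative~\cite{lpdvr} are analyzed with weight $1/\tau$ on the dual variable. In that form MILE has weight $1$, with dual variable $X(t-1)-X(t)-\alpha G(t-1)$, so those theorems do not cover it when $\tau>1$. The proof in~\cite{lpdvr} also uses a complex diagonalization and a separate bound on the drift within a period.

\section{Conclusion}

Consensus and optimality of MILE follow from an energy that, apart from the gradient input, local updates preserve and communication rounds contract. The restriction on the weight parameter serves only to make this energy control the disagreement and its increments. The argument covers exact and stochastic gradients together and allows larger stepsizes than the original analysis.

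\appendices

\section{Proof of Corollary~\ref{cor:source}}\label{app:constants}

The denominator in \eqref{eq:A4} equals
\[
4\tau\rho_i(1-\rho_i)-(\tau-1)^2(1-\rho_i)^2,
\]
which is positive by \eqref{eq:range}. Hence $A_4^2\ge\tau/(\rho_i(1-\rho_i))$. Using $(\tau+1)(2\tau+1)\ge6\tau$ and $\rho\tau+\tau-1\ge\rho\tau$, we obtain for every $i\ge2$
\[
B_2\ge3\tau^4+\frac{3\tau^4M^2\rho^2(1+\sqrt\rho)^2}{\rho_i(1-\rho_i)}.
\]
The choice $i=N$ gives $B_2\ge3\tau^4M^2\rho^2/\rho_N$. The choice $i=2$ gives
\begin{align*}
B_2&\ge3\tau M^3\bigl[(1-\rho)^3+\rho(1+3\rho)\bigr]\\
&\ge3\tau M^3(1-2\rho+5\rho^2)\ge\tfrac{12}{5}\tau M^3.
\end{align*}
Thus $\beta\le5B_2\alpha^2L^2\le1$, and in particular \eqref{eq:step} holds. Since $NT\ge\tau K$, the two lower bounds on $B_2$ also give
\[
Z\le4B_2J+21B_2\alpha^2\sigma^2\le\frac{J}{\alpha^2L^2}+21B_2\alpha^2\sigma^2.
\]
Theorem~\ref{thm:main} now yields both claims. \qed

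\section{A Counterexample to the Printed Consensus Bounds}\label{app:counter}

Take $N=2$, $n=1$, $W=\frac12\mathbf 1_2\mathbf 1_2^{\top}$, $f_1=f_2=0$, $L=1$, exact gradients, and $X(-1)=[1,-1]$. Fix any $\tau$, let $K=1000$, and for each $\xi$ choose any admissible $\alpha$. Then $\rho=1-\xi$, $\Delta=h=\sigma=0$, and $R=2+2\rho^2\le4$.

Each $X(t)$ is independent of $\alpha$ and is a polynomial in $\xi$ whose value at $\xi=0$ is $[1,-1]$. Therefore $\mathcal C_T\to1$ as $\xi\downarrow0$. The right-hand sides of \eqref{eq:o2} and \eqref{eq:o4} are at most $(624+104\rho^{-2})/K$, which tends to $0.728$. Both inequalities thus fail for all sufficiently small $\xi>0$.

\end{document}
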